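\documentclass{amsart}

\usepackage{amsmath,amssymb,amsfonts}
\usepackage{geometry}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\MM}{\mathcal{M}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator*{\essinf}{ess\,inf}
\DeclareMathOperator*{\esssup}{ess\,sup}
\DeclareMathOperator{\sgn}{sign}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title{On the Filippov solutions tracked by stochastic approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Stochastic approximation with a discontinuous drift and absolutely continuous noise is known to track Filippov solutions. We determine which of them occur. Testing the drift against convex functions instead of linear ones gives a smaller, nonconvex differential inclusion. For any locally bounded measurable drift, every such scheme tracks this inclusion, and every bounded solution of the inclusion is tracked by some scheme. We also characterize the limiting empirical measures up to mixtures, and give a converse with uniformly bounded noise for attracting sliding motions.
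\end{abstract}

\maketitle

\section{Introduction}

When the drift $h$ of a stochastic approximation scheme is discontinuous, the long run behavior of the scheme is described by a differential inclusion. The smaller the inclusion, the more this description says. The general theory yields the Krasovskii inclusion. Borkar and Shah \cite{BS} showed that it can be replaced by the Filippov inclusion if the iterates and the noise have densities. We ask whether this refinement is the last one possible: \emph{which Filippov solutions can be tracked by a scheme whose noise has a density?}

The answer is given by a third inclusion, defined by testing $h$ against convex functions. We prove three results about it. First, every scheme tracks it, with no lower bound on the size of the noise, and each of its bounded solutions is tracked by some scheme. Second, the same test functions describe the limiting empirical measures exactly, up to mixtures. Both results need only that $h$ be measurable and locally bounded. Third, on an attracting sliding subspace of any codimension, all interior velocities of the new inclusion are attained with uniformly bounded noise and the usual stepsizes. The gain over the Filippov inclusion is visible already for piecewise affine drifts. In Example 1 below, the Filippov rest points form a segment $[-1,1]$, while the possible limits of the algorithm form the segment $[-\alpha,\alpha]$, where $\alpha\in(0,1)$ is a parameter.

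Section 2 fixes the setting and reviews earlier work. The results are stated and proved in Section 3.

\section{Discontinuous drifts: preliminaries}

Let $h:\R^d\to\R^d$ be Borel and locally bounded. We study the iteration
\begin{equation}\label{RM}
x(n+1)=x(n)+a(n)\big(h(x(n))+M(n+1)\big),\quad n\ge0,
\end{equation}
where the $M(n)$ are square integrable martingale differences for $\F_n:=\sigma(x(0),M(m),m\le n)$, and the deterministic stepsizes satisfy
\begin{equation}\label{step}
a(n)>0,\qquad \sum_na(n)=\infty,\qquad \sum_na(n)^2<\infty .
\end{equation}
Write $\Gamma:=\{\sup_n\|x(n)\|<\infty\}$. The moment bounds used in \cite{BS} are
\begin{equation}\label{mom}
\sup_nE\|M(n)\|^4<\infty,\qquad E\big[\|M(n+1)\|^2\,|\,\F_n\big]\le K(1+\|x(n)\|^2).
\end{equation}
They imply the classical summability condition
\begin{equation}\label{sum}
\sum_na(n)^2E\big[\|M(n+1)\|^2\,|\,\F_n\big]<\infty\quad\text{a.s.\ on }\Gamma .
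\end{equation}
The density hypothesis of \cite{BS} is:

\medskip
\noindent $(\dagger)$ For each $n$, the pair $(x(n),M(n+1))$ has a Lebesgue density.
\medskip

\noindent It holds if $x(0)$ has a density and each $M(n+1)$ has a conditional density given $\F_n$. We call a scheme \emph{admissible} if it satisfies \eqref{step}, \eqref{sum} and $(\dagger)$.

Put $t(n):=\sum_{m<n}a(m)$ and let $\bar x(\cdot)$ be the piecewise linear curve with $\bar x(t(n))=x(n)$. A \emph{limit trajectory} is a locally uniform limit of $\bar x(s_k+\cdot)$ for some $s_k\to\infty$. A solution of an inclusion is a locally absolutely continuous curve that satisfies it at a.e.\ time. Limit trajectories solve the Krasovskii inclusion \cite{BHS,NY}, whose right hand side is $\bigcap_{\delta>0}\overline{co}\,h(B(x,\delta))$. The Filippov map \cite{Fil} also discards null sets:
$$F_h(x):=\bigcap_{\delta>0}\ \bigcap_{Z\text{ null}}\overline{co}\,h(B(x,\delta)\setminus Z).$$
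Using \cite{BOQ}, which treats small Brownian perturbations, Borkar and Shah proved the following.

\begin{theorem}[\cite{BS}]\label{old}
Assume \eqref{step}, \eqref{mom}, $(\dagger)$ and $P(\Gamma)=1$. Then a.s.\ every limit trajectory solves $\dot x\in F_h(x)$.
\end{theorem}

They also considered the empirical measures
$$\mu_n:=\frac1{t(n)}\sum_{k<n}a(k)\,\delta_{(x(k),h(x(k)))},$$
following \cite{BR} (see also \cite{FR}). The limit points $\mu$ of $\{\mu_n\}$ are carried by the graph of $F_h$ and are \emph{closed}, i.e., $\int\langle\nabla f(x),z\rangle\,\mu(dx\,dz)=0$ for all smooth $f$. We shall use Young's superposition principle in the following form.

\begin{theorem}[{\cite[Theorem 3.2]{BR}}]\label{super}
Let $\mu(dx\,dz)=\nu(dx)\mu_x(dz)$ be a compactly supported closed probability measure, and let $b(x):=\int z\,\mu_x(dz)$. There is a stationary process $X(\cdot)$ with Lipschitz paths and marginal law $\nu$ such that a.s.\ $\dot X(t)=b(X(t))$ for a.e.\ $t$.
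\end{theorem}

The deterministic analogue of our question is classical. H\'ajek \cite{Haj} identified the Krasovskii solutions with the limits under vanishing measurement errors, and Sentis \cite{Sen} used Euler polygons to define a subclass of the Filippov solutions. Work on random perturbations has dealt with particular noises or geometries. See \cite{FMP,PP} for Brownian noise, \cite{Bor} for gradient schemes that are discontinuous across a manifold, and \cite{AS,DE} for the ambiguity of sliding in codimension two. For subgradient methods, avoidance of sharply repulsive critical points under sufficiently rich noise is studied in \cite{Sch,LH}, while \cite{LH,Li} give examples in which bounded noise allows convergence to nonminimizing points. We know of no earlier characterization of the trajectories, or even of the limit points, that martingale noise with a density can produce.

\section{Main results}

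Convex functions are finite on all of $\R^d$, and $\phi$ is \emph{semiconvex} if $\phi+C\|\cdot\|^2$ is convex for some $C$. Such a function is locally Lipschitz and a.e.\ differentiable. Its one-sided directional derivative $\phi'(x;v)$ is sublinear in $v$ and jointly upper semicontinuous.

\subsection{The limiting inclusion}

Define
$$D_h\phi(x):=\lim_{\delta\downarrow0}\ \essinf_{\|y-x\|<\delta}\ \langle\nabla\phi(y),h(y)\rangle$$
and
\begin{equation}\label{defJ}
J_h(x):=\big\{v\in\R^d:\ \phi'(x;v)\ge D_h\phi(x)\ \text{ for every convex }\phi\big\}.
\end{equation}
The letter $J$ stands for Jensen's inequality. The inclusion of interest is
\begin{equation}\label{DI}
\dot x(t)\in J_h(x(t)).
\end{equation}
Note that $J_h(x)$ is unchanged if $h$ is altered by a term that tends to zero at $x$. Call $(\phi,U,c)$ a \emph{test triple} if $\phi$ is convex, $U$ is bounded and open, and $\langle\nabla\phi,h\rangle\ge c$ a.e.\ on $U$.

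\begin{lemma}\label{basic}
\begin{enumerate}
\item $J_h(x)\subset F_h(x)$, and $J_h(x)=\{h(x)\}$ if $h$ is continuous at $x$.
\item For $v\in J_h(x)$, the inequality in \eqref{defJ} holds for all semiconvex $\phi$.
\item The graph of $J_h$ is closed. There are countably many test triples $(\phi_j,U_j,c_j)$ such that $v\in J_h(x)$ if and only if $\phi_j'(x;v)\ge c_j$ for all $j$ with $x\in U_j$.
\end{enumerate}
\end{lemma}

\begin{proof}
For linear $\phi$, the inequality in \eqref{defJ} shows that $v$ cannot be strictly separated from any of the sets $h(B(x,\delta)\setminus Z)$. Hence $v\in F_h(x)$. At a point of continuity, $D_h\phi(x)\le\phi'(x;h(x))$ by upper semicontinuity. This proves (1). For (2), adding $C\|\cdot-x\|^2$ to $\phi$ changes neither side of the inequality at $x$. For (3), the complement of the graph is the union, over all test triples, of the open sets $\{(x,v):x\in U,\ \phi'(x;v)<c\}$. Countably many of these have the same union.
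\end{proof}

Fix these triples. By convexity there is a null set $Z$ such that
\begin{equation}\label{key}
\phi_j\big(x+a(h(x)+e)\big)-\phi_j(x)\ \ge\ a\,c_j+a\langle\nabla\phi_j(x),e\rangle
\end{equation}
for all $j$, $x\in U_j\setminus Z$, $a>0$ and $e\in\R^d$. Also, a locally Lipschitz curve $\gamma$ solves \eqref{DI} provided that, for all $j$,
\begin{equation}\label{int}
\phi_j(\gamma(t'))-\phi_j(\gamma(t))\ge c_j(t'-t)\quad\text{whenever }\gamma([t,t'])\subset U_j .
\end{equation}
To see this, let $t'\downarrow t$ at a point of differentiability of $\gamma$ and use Lemma \ref{basic}(3).

Consider Euler polygons $x_{i+1}=x_i+a_i(h(x_i)+e_i)$ with nodes outside $Z$. Summing \eqref{key} shows that their locally uniform limits, as $\sup a_i\to0$ and $\sup\|e_i\|\to0$, solve \eqref{DI}. In particular, if $h$ is bounded, \eqref{DI} has a solution on $[0,\infty)$ from every initial point.

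\medskip
\noindent\textbf{Example 1:} For $h(x)=\sgn x$ on $\R$, the function $|x|$ and Lemma \ref{basic} give $J_h(0)=\{-1,1\}$, whereas $F_h(0)=[-1,1]$. The two maps can also differ at an attracting discontinuity. Let $0<\alpha<1$, $\sigma_i:=\sgn x_i$, and
$$h(x_1,x_2,x_3):=\big(-\alpha\sigma_1-\sigma_2,\ \ \sigma_1-\alpha\sigma_2,\ \ \sigma_1\sigma_2-x_3\big).$$
Off the $x_3$-axis $L$, solutions cross the discontinuities transversally and $|x_1|+|x_2|$ decreases at rate $2\alpha$. At $p=(0,0,w)$ we have
$$F_h(p)\cap L=\{(0,0,u-w):|u|\le1\},\qquad J_h(p)\cap L=\{(0,0,u-w):|u|\le\alpha\}.$$
The first formula follows by averaging over opposite quadrants. For the second, the functions $\phi=|x_1|+x_3$ and $\phi=|x_2|-x_3$ have $\langle\nabla\phi,h\rangle=-\alpha-x_3$ and $-\alpha+x_3$ respectively. This forces $|u|\le\alpha$.

Conversely, let $|u|<\alpha$, and let $g$ be $h$ with $x_3$ frozen at $w$, so that $J_h(p)=J_g(l)$ for all $l\in L$. The points
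$$A=(1+\alpha u,\ \alpha-u),\qquad B=(-\alpha-u,\ 1-\alpha u),\qquad -A,\qquad -B$$
lie in the four open quadrants. Euler steps of lengths $1+u,\,1-u,\,1+u,\,1-u$ for the first two components of $g$ run through them cyclically, and the time average of $\sigma_1\sigma_2$ over a cycle is $u$. Shrink the resulting polygon in $\R^3$, and translate it slightly so that its nodes miss the null set $Z$ associated with $g$. In the limit we get a solution in $L$ with velocity $(0,0,u-w)$. The cases $u=\pm\alpha$ follow because $J_h(p)$ is closed.
\medskip

Our first main result consists of the next two theorems.

\begin{theorem}\label{forward}
For every admissible scheme, a.s.\ on $\Gamma$, the family $\{\bar x(s+\cdot)\}_{s\ge0}$ is relatively compact and every limit trajectory solves \eqref{DI}.
\end{theorem}

\begin{proof}
By $(\dagger)$, a.s.\ no $x(n)$ lies in $Z$. A square integrable martingale converges a.s.\ on the event where its predictable quadratic variation is finite \cite[Proposition VII.2.3]{Nev}. So by \eqref{sum}, the series
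$$\sum_na(n)M(n+1),\qquad\sum_na(n)1_{U_j}(x(n))\langle\nabla\phi_j(x(n)),M(n+1)\rangle,\quad j\ge1,$$
all converge a.s.\ on $\Gamma$. Fix a sample point in $\Gamma$ with these properties. Then $\bar x$ is bounded, and it is the sum of a Lipschitz curve and a convergent continuous curve. Hence its shifts are relatively compact and its limit trajectories are Lipschitz.

Let $\gamma=\lim_k\bar x(s_k+\cdot)$ and suppose $\gamma([t,t'])\subset U_j$. For large $k$, we have $x(n)\in U_j$ whenever $t(n)\in[s_k+t,s_k+t')$. Sum \eqref{key} over these $n$, with $e=M(n+1)$, and let $k\to\infty$. This gives \eqref{int}.
\end{proof}

\begin{theorem}\label{converse}
Let $\gamma:[0,\infty)\to\R^d$ be a bounded solution of \eqref{DI}, and let $0<\eps<1$. There is a nonincreasing function $\bar a:[0,\infty)\to(0,\infty)$ with the following property. For any stepsizes satisfying \eqref{step} and $a(n)\le\bar a(t(n))$, there is an admissible scheme with $\sum_na(n)^2E\|M(n+1)\|^2\le\eps$ such that, with probability at least $1-\eps$,
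$$\sup_n\|x(n)-\gamma(t(n))\|\le\eps\qquad\text{and}\qquad\|x(n)-\gamma(t(n))\|\to0 .$$
\end{theorem}

Such stepsizes exist, e.g., $a(n)=\min\{\bar a(t(n)),1/(n+1)\}$.

For the proof we regard the law of the noise as a control and charge for its variance. The value function is then semiconvex, so it can itself be used as a test function. The convexifying effect of a freely chosen martingale is the splitting principle of Aumann and Maschler \cite{AM}; see \cite{RSV} for its use together with a drift.

Let $\A(y)$ be the set of absolutely continuous laws on $\R^d$ with mean $y$ and finite second moment. For Borel $F:\R^d\to[0,T]$, put
$$SF(y):=\inf_{\rho\in\A(y)}\int\big(F(x)+\|x-y\|^2\big)\rho(dx).$$

\begin{lemma}\label{split}
\begin{enumerate}
\item $0\le SF\le\sup F$, and $SF\le F$ a.e.
\item $SF+\|\cdot\|^2$ is convex, and $SF$ is $2\sqrt T$-Lipschitz.
\item If $V\le F$ is bounded and $V+\|\cdot\|^2$ is convex, then $V\le SF$.
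\item For each $\eta>0$ there is a Borel kernel $y\mapsto\rho_y\in\A(y)$ that attains the infimum within $\eta$ for all $y$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (1), use uniform laws on small balls and Lebesgue's differentiation theorem. Next,
$$SF(y)+\|y\|^2=\inf_{\rho\in\A(y)}\int(F+\|\cdot\|^2)\,d\rho .$$
Mixing laws gives the convexity in (2), and Jensen's inequality gives (3). If $SF$ has gradient $q$ at $y$, then $T\ge SF(y+q/2)-SF(y)\ge\|q\|^2/4$, which completes (2).

For (4), triangulate $\R^d$ by simplices of diameter at most $r$. Choose an $\eta/2$-optimal law at each vertex, and let $\rho_y$ be the mixture of these laws given by the barycentric coordinates of $y$. Its cost is at most $SF(y)+\eta/2+2\sqrt Tr+r^2$. Take $r$ small.
\end{proof}

\begin{lemma}\label{finite}
Suppose $\|h\|\le H$. Let $\gamma$ solve \eqref{DI} on $[0,T]$, and let $0<\eps<1$. There is $\delta>0$ such that, for any $0\le t_0<\dots<t_m\le T$ with $a_i:=t_{i+1}-t_i\le\delta$, there are Borel kernels $\rho^i_y\in\A(y)$ with the following property. The chain
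$$y_0=\gamma(t_0),\qquad x_i\sim\rho^i_{y_i},\qquad y_{i+1}=x_i+a_ih(x_i)$$
satisfies $E\sum_{i<m}\|x_i-y_i\|^2\le\eps$, and with probability at least $1-\eps$,
\begin{equation}\label{good}
\max_{i\le m}\|y_i-\gamma(t_i)\|\le\eps,\qquad W:=\max_{i\le m}\Big\|\sum_{j<i}(x_j-y_j)\Big\|\le\eps .
\end{equation}
\end{lemma}

\begin{proof}
By Lemma \ref{basic}(1), $\gamma$ is $H$-Lipschitz. Let $c(t,x):=\min\{1,\|x-\gamma(t)\|\}$ and define
$$V_m:=0,\qquad F_i(x):=a_ic(t_i,x)+V_{i+1}(x+a_ih(x)),\qquad V_i:=SF_i .$$
By induction $0\le F_i\le t_m-t_i$, so every $V_i$ is $2\sqrt T$-Lipschitz. Hence $|F_i-V_{i+1}|\le Ca_i$, where $C:=1+2\sqrt TH$. Lemma \ref{split}(1),(3) and continuity then give $|V_i-V_{i+1}|\le Ca_i$.

We claim that $V_0(\gamma(t_0))\to0$ along any sequence of partitions whose mesh tends to zero. For each partition, form the function of $(t,x)$ that equals $V_{i+1}(x)$ for $t\in(t_i,t_{i+1}]$, equals $V_0(x)$ for $t\le t_0$, and vanishes for $t>t_m$. By the preceding bounds we may pass to a subsequence along which $t_0\to s$, $t_m\to s'$, and these functions converge locally uniformly to a Lipschitz function $V\ge0$. Each $V(t,\cdot)+\|\cdot\|^2$ is convex, and $V(s',\cdot)=0$. It suffices to show that $V(s,\gamma(s))=0$, and we may assume $s<s'$.

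For $x$ outside a single null set, for all partitions in the sequence, and for $\theta\ge a_i$,
\begin{align*}
V_i(x)-V_{i+1}(x)-a_ic(t_i,x)&\le V_{i+1}(x+a_ih(x))-V_{i+1}(x)\\
&\le a_i\Big(\frac{V_{i+1}(x+\theta h(x))-V_{i+1}(x)}{\theta}+\theta H^2\Big).
\end{align*}
The first inequality is Lemma \ref{split}(1). The second holds because $\theta\mapsto V_{i+1}(x+\theta h(x))+\theta^2\|h(x)\|^2$ is convex. For $0<\eta<s'-s$ and $s<r<s'-\eta$, define the semiconvex function
$$\psi_r(x):=\frac1\eta\int_r^{r+\eta}V(t,x)\,dt .$$
Its derivative $\partial_r\psi_r(x)=(V(r+\eta,x)-V(r,x))/\eta$ is jointly continuous. Sum the inequality above over $t_i\in[r,r+\eta)$, pass to the limit along the sequence, and then let $\theta\downarrow0$. We obtain
$$-\partial_r\psi_r(x)-\frac1\eta\int_r^{r+\eta}c(t,x)\,dt\ \le\ \langle\nabla\psi_r(x),h(x)\rangle\quad\text{for a.e.\ }x .$$
The left side is continuous in $x$, so it is at most $D_h\psi_r(x)$ at \emph{every} $x$. Since $\gamma$ solves \eqref{DI}, Lemma \ref{basic}(2) gives, for a.e.\ $r$,
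$$\frac{d}{dr}\big[\psi_r(\gamma(r))\big]=(\partial_r\psi_r)(\gamma(r))+\psi_r'(\gamma(r);\dot\gamma(r))\ge-\frac1\eta\int_r^{r+\eta}c(t,\gamma(r))\,dt\ge-H\eta .$$
Integrating and letting $\eta\downarrow0$ yields $V(s,\gamma(s))\le V(s',\gamma(s'))=0$. This proves the claim.

Now take $\rho^i$ to be $\delta a_i$-optimal for $F_i$, by Lemma \ref{split}(4). Telescoping gives
$$E\sum_{i<m}\big(a_ic(t_i,x_i)+\|x_i-y_i\|^2\big)\le V_0(\gamma(t_0))+\delta T .$$
By the claim, the right side tends to zero with $\delta$, uniformly over the partitions. By Doob's inequality, so does $P(W>\eps/16)$.

Suppose $W\le\eps/16$ and $\|y_i-\gamma(t_i)\|>\eps$ for some $i$. Between indices $j$ and $i$, the vector $y_\cdot-\gamma(t_\cdot)$ changes by at most $2H|t_i-t_j|+2W$. Also $\|x_j-y_j\|\le2W$. It follows that $t_i-t_0>\eps/(4H)$, and that $c(t_j,x_j)\ge\eps/4$ whenever $0<t_i-t_j\le\eps/(4H)$. Thus
$$\sum_ja_jc(t_j,x_j)\ge\frac\eps4\Big(\frac{\eps}{4H}-\delta\Big).$$
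By Markov's inequality, the probability of this event also tends to zero with $\delta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{converse}]
To join successive chains we use a \emph{reset}. Given $y,y^*\in\R^d$, $\rho\in\A(y^*)$ and $q\in(0,1)$, draw from $\rho$ with probability $1-q$. With probability $q$, declare a failure and draw uniformly from the unit ball centered at $y+\frac{1-q}{q}(y-y^*)$. The resulting law belongs to $\A(y)$. If $\|y-y^*\|\le q$, its variance exceeds that of $\rho$ by at most $3q$.

Assume first that $h$ is bounded. Choose $\eps_k>0$ with $\sum_{k\ge0}\eps_k=\eps/8$. Let $\delta_k\le1/2$ be a nonincreasing sequence such that $\delta_k$ is valid in Lemma \ref{finite} for $\gamma|_{[0,k+2]}$ and $\eps_k$. Put $\bar a:=\delta_k$ on $[k,k+1)$. Let $n_k:=\min\{n:t(n)\ge k\}$, and call $\{n_k,\dots,n_{k+1}-1\}$ the $k$th block.

Set $y(0):=\gamma(0)$ and $y(n+1):=x(n)+a(n)h(x(n))$. We shall draw each $x(n)$, given all earlier draws, from a law in $\A(y(n))$. Then \eqref{RM} holds with $M(n):=(x(n)-y(n))/a(n-1)$. These are martingale differences with conditional densities, and they remain so for the smaller filtration $\{\F_n\}$.

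In block $0$, run the chain of Lemma \ref{finite}. Declare a failure at the end of a block if \eqref{good} does not hold for its chain. If there has been no failure before block $k\ge1$, then $\|y(n_k)-\gamma(t(n_k))\|\le\eps_{k-1}$. In that case reset from $y(n_k)$ to $\gamma(t(n_k))$ with $q=\eps_{k-1}$, and run the chain for the partition $t(n_k),\dots,t(n_{k+1})$. After any failure, draw $x(n)$ uniformly from $B(y(n),r_n)$, where $\sum_nr_n^2\le\eps/2$.

The total variance is at most $4\sum_k\eps_k+\eps/2=\eps$. The probability of a failure is at most $2\sum_k\eps_k<\eps$. If none occurs, then $\|x(n)-\gamma(t(n))\|\le3\eps_k$ throughout block $k$.

For general $h$, apply this construction to $h1_B$, where $B$ is a ball containing the closed $1$-neighborhood of the range of $\gamma$. Then run \eqref{RM} for $h$ with the same $x(0)$ and $\{M(n)\}$. This scheme is admissible, and it has the same iterates when no failure occurs.
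\end{proof}

Applying the two theorems to constant curves gives:

\begin{corollary}\label{points}
For $x^*\in\R^d$, the following are equivalent:
\begin{enumerate}
\item some admissible scheme converges to $x^*$ with positive probability;
\item $0\in J_h(x^*)$;
\item no convex $\phi$ satisfies $\langle\nabla\phi,h\rangle\ge1$ a.e.\ in a neighborhood of $x^*$.
\end{enumerate}
\end{corollary}

\noindent\textbf{Example 2:} Let $h=-\nabla f$ a.e., with $f$ locally Lipschitz. Corollary \ref{points} then identifies the possible limits of the stochastic subgradient method. With $\partial f$ and $\partial_Cf$ denoting the limiting and Clarke subdifferentials \cite{RW}, we have
$$-\partial f(x)\ \subset\ J_h(x)\ \subset\ -\partial_Cf(x).$$
The second inclusion holds because $F_h=-\partial_Cf$. For the first, since $J_h$ has a closed graph, it suffices to treat a proximal subgradient $q$ at $x$. For large $C$,
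$$u(y):=f(y)-f(x)-\langle q,y-x\rangle+C\|y-x\|^2\ge\|y-x\|^2$$
on a ball $B$ about $x$. Let $\phi$ be convex and $\eta>0$ small. Testing $\Delta\phi\ge0$ against $(\eta-u)^+1_B$ gives $\int_{B\cap\{u<\eta\}}\langle\nabla\phi,\nabla u\rangle\ge0$. Hence $\langle\nabla\phi,h\rangle\le\langle\nabla\phi,-q\rangle+O(\sqrt\eta)$ on a subset of $B(x,\sqrt\eta)$ of positive measure. Letting $\eta\downarrow0$, we get $D_h\phi(x)\le\phi'(x;-q)$.

The second inclusion is strict at $0$ for $f=-|x|$. The first is strict at $0$ for
$$f=\min\{|x_1|+|x_2|,\ 5|x_2|-x_1\}.$$
Indeed, at every point $f$ decreases at rate at least $1$ in some coordinate direction, so $0\notin\partial f(0)$. On the other hand, the Euler cycles between points near $\pm(\lambda,\lambda)$, with $\lambda\downarrow0$, show that $0\in J_h(0)$. Convergence to points with $0\notin\partial f$ was observed earlier in \cite{Li}.

\subsection{Limiting empirical measures}

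The measures $\mu_n$ also record the proportions in which the iterates use the different values of $h$. These proportions form the relaxed control of \cite{BS}, and we now determine which of them can occur.

Let $\G$ be the set of continuous $g:\R^d\times\R^d\to\R$ for which there is a semiconvex $\phi$ with
$$g(x,h(x))\le\langle\nabla\phi(x),h(x)\rangle\quad\text{for a.e.\ }x .$$
Let $\MM_h$ be the convex set of compactly supported probability measures $\mu$ such that $\int g\,d\mu\le0$ for all $g\in\G$. Taking $\phi=\pm f$ with $f\in C_c^\infty$ shows that these measures are closed. The additional constraints come from $\phi=0$, which restricts the support, and from nonsmooth $\phi$.

\begin{theorem}\label{measures}
\begin{enumerate}
\item For every admissible scheme, a.s.\ on $\Gamma$, all limit points of $\{\mu_n\}$ belong to $\MM_h$.
\item If $\mu\in\MM_h$, then in the notation of Theorem \ref{super}, $b(x)\in J_h(x)$ for $\nu$-a.e.\ $x$. Thus $X(\cdot)$ is a stationary solution of \eqref{DI}.
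\item Call $\mu$ \emph{attainable} if, for each $\eps>0$, some admissible scheme has bounded iterates and $\mu_n\to\mu$ with probability at least $1-\eps$. Every element of $\MM_h$ is a mixture of attainable measures, and every extreme point of $\MM_h$ is attainable.
\end{enumerate}
\end{theorem}

\begin{proof}
(1) Since $\G$ is separable for locally uniform convergence, it suffices to treat one $g\in\G$, with its function $\phi$. By $(\dagger)$ and semiconvexity, a.s.\ for all $n$,
\begin{multline*}
\phi(x(n+1))-\phi(x(n))\ge a(n)g(x(n),h(x(n)))\\
+a(n)\langle\nabla\phi(x(n)),M(n+1)\rangle-C\|x(n+1)-x(n)\|^2 .
\end{multline*}
The martingale terms have a convergent sum a.s.\ on $\Gamma$, as in Theorem \ref{forward}. So do the quadratic terms, by \eqref{step} and \eqref{sum}, because a nonnegative adapted series converges a.s.\ where the series of its conditional means does. Sum the inequality and divide by $t(n)$ to get $\limsup_n\int g\,d\mu_n\le0$.

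(2) We prove a stronger statement, which is needed for (3). Let $k\ge0$ and let $G:\R^{2d}\to\R^k$ be bounded and continuous. Put $\bar G(x):=\int G(x,z)\mu_x(dz)$, and on $\R^d\times\R^k$ define
$$\hat h(x,w):=\big(h(x),G(x,h(x))\big),\qquad\hat b(x,w):=\big(b(x),\bar G(x)\big).$$
We claim that for $\nu$-a.e.\ $x$,
\begin{equation}\label{ext}
\hat b(x,w)\in J_{\hat h}(x,w)\quad\text{for all }w .
\end{equation}
The case $k=0$ is assertion (2).

Let $(\Phi,U,c)$ be a test triple for $\hat h$, and let $0\le\chi\in C_c^\infty(U)$. The distributional Hessian of $\chi\Phi$ is $\chi D^2\Phi$ plus a bounded term. Hence $\phi(x):=\int(\chi\Phi)(x,w)\,dw$ is semiconvex. The $w$-derivatives of $\chi\Phi$ integrate to zero, so for a.e.\ $x$,
$$\langle\nabla\phi(x),h(x)\rangle=\int\langle\nabla(\chi\Phi),\hat h\rangle\,dw\ge\int\big(c\chi+\Phi\langle\nabla\chi,\hat h\rangle\big)\,dw .$$
Thus the function $g(x,z):=\int\big(c\chi+\Phi\langle\nabla\chi,(z,G(x,z))\rangle\big)\,dw$ belongs to $\G$, and therefore
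$$\iint\big(c\chi+\Phi\langle\nabla\chi,\hat b\rangle\big)\,dw\,d\nu\le0 .$$
Next, differentiate $\chi\Phi$ along the curves $t\mapsto(X(t),\,w+\int_0^t\bar G(X(s))ds)$, whose velocity is $\hat b$. Integrating over $t\in[0,1]$ and over $w$, and using stationarity, we find
$$0=E\big[\phi(X(1))-\phi(X(0))\big]=\iint\big(\chi\,\Phi'(\cdot\,;\hat b)+\Phi\langle\nabla\chi,\hat b\rangle\big)\,dw\,d\nu .$$
Subtracting gives $\iint\chi\,(\Phi'(\cdot\,;\hat b)-c)\,dw\,d\nu\ge0$ for every such $\chi$. So $\Phi'(\cdot\,;\hat b)\ge c$ holds $\nu\otimes dw$-a.e.\ on $U$. By Lemma \ref{basic}(3), $\hat b\in J_{\hat h}$ holds $\nu\otimes dw$-a.e. Neither side depends on $w$, which proves \eqref{ext}.

(3) Let $G_1,G_2,\dots$ be uniformly dense in $C_c(\R^{2d})$. Almost every path $\gamma$ of $X$ has the following three properties.
\begin{itemize}
\item It is bounded.
\item For each $k$, the curve $\hat\gamma(t):=(\gamma(t),\int_0^t\bar G(\gamma(s))ds)$ solves the inclusion for $\hat h$, where $G=(G_1,\dots,G_k)$. This follows from \eqref{ext}.
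\item The measures $\frac1t\int_0^t\delta_{\gamma(s)}\otimes\mu_{\gamma(s)}\,ds$ converge to a probability measure $\mu^\gamma$. This follows from Birkhoff's theorem, which also gives $E\mu^\gamma=\mu$.
\end{itemize}
Fix such a path and repeat the proof of Theorem \ref{converse}, with one change. In block $k$, use the first $d$ coordinates of the chain that Lemma \ref{finite} provides for $\hat h$ and $\hat\gamma$, with $G=(G_1,\dots,G_k)$ and with $h$ truncated as before. These coordinates have the required conditional means and densities, and only they need to be reset. If no failure occurs, the last $k$ coordinates in \eqref{good} give
$$\Big\|\sum_{n=n_k}^{n_{k+1}-1}a(n)G(x(n),h(x(n)))-\int_{t(n_k)}^{t(n_{k+1})}\bar G(\gamma(s))\,ds\Big\|\le2\eps_k .$$
Hence $\int G_i\,d\mu_n\to\int G_i\,d\mu^\gamma$ for every $i$, and $\mu^\gamma$ is attainable.

By (1), $\mu^\gamma\in\MM_h$. If $\mu$ is extreme, the conditional mean of $\mu^\gamma$ given any event of positive probability must equal $\mu$. Therefore $\mu^\gamma=\mu$ a.s.
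\end{proof}

\subsection{Bounded noise}

Theorem \ref{converse} requires small stepsizes, and its noise need not satisfy \eqref{mom}. Both restrictions can be removed for attracting sliding motions.

Let $L\subset\R^d$ be a linear subspace. Say that $h$ is \emph{conical along $L$} if for each $p\in L$ there is a bounded Borel map $h_p$ such that
$$h_p(\lambda x+l)=h_p(x)\quad(\lambda>0,\ l\in L),\qquad\lim_{\delta\downarrow0}\ \esssup_{B(p,\delta)}\|h-h_p\|=0 .$$
This covers drifts that are continuous up to the boundary on each cell of a finite arrangement of hyperplanes containing $L$. It implies that $J_h(p)=J_{h_p}(l)$ for all $l\in L$. Call $(p,v)\in L\times L$ an \emph{interior pair} if
\begin{itemize}
\item the distance to $L$ tends to zero along every Filippov solution for $h_p$, and
\item $v$ lies in the interior of $J_h(p)\cap L$ relative to $L$.
\end{itemize}

\begin{theorem}\label{bounded}
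Let $h$ be conical along $L$. Let $\gamma:[0,\infty)\to L$ have a uniformly continuous derivative, and suppose that $(\gamma,\dot\gamma)$ stays in a compact set of interior pairs. Let the stepsizes satisfy \eqref{step} and $a(n+1)/a(n)\to1$. Then for each $\eps\in(0,1)$ there are a constant $C$ and an admissible scheme with $\sup_n\|M(n)\|\le C$ a.s.\ such that, with probability at least $1-\eps$,
$$\|x(n)-\gamma(t(n))\|\le Ca(n)\quad\text{for all }n .$$
\end{theorem}

\begin{proof}
We keep the iterates near the vertices of a small polytope at which the drift points inward. This is similar to vertex control for constrained linear systems \cite{GC}. In Steps 1 and 2, fix an interior pair $(p,v)$ and put $g:=h_p-v$.

\emph{Step 1: a sublinear $\phi$ with $\langle\nabla\phi,g\rangle\ge0$ a.e.\ is zero.} Let $\psi(x):=\int_0^1\phi(x+sv)\,ds$. Since $h_p$ is invariant under $L$, for a.e.\ $x$,
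$$\langle\nabla\psi(x),h_p(x)\rangle\ge\psi'(x;v)=\phi(x+v)-\phi(x).$$
The right side is continuous, so $D_{h_p}\psi\ge\psi'(\cdot\,;v)$ everywhere. For small $u\in L$ and all $t\in\R$ we have $v+u\in J_{h_p}(tu)$. Hence
$$\psi'(tu;v)\le\psi'(tu;v+u)\le\psi'(tu;v)+\psi'(tu;u).$$
So $t\mapsto\psi(tu)$ is nondecreasing. Since $\psi-\phi$ is bounded, this gives $\phi(-u)\le0$. Thus $\phi\le0$ on $L$, and by sublinearity $\phi$ is invariant under $L$.

Consequently $\langle\nabla\phi,h_p\rangle\ge0$ a.e., so $\phi$ is nondecreasing along solutions of $\dot x\in J_{h_p}(x)$. Such a solution starts from every point. Being a Filippov solution, it approaches $L$. Therefore $\phi\le0$ everywhere, and so $\phi=0$.

\emph{Step 2: there are Lebesgue points $z_1,\dots,z_m$ of $g$ whose convex hull $P$ contains $0$ and all $z_i+g(z_i)$ in its interior.} The Lebesgue points of $g$ form a cone of full measure. By Step 1 and scaling, every nonzero sublinear $\phi$ satisfies $\phi(e+g(e))<\phi(e)$ at some Lebesgue point $e$. This is an open condition on $\phi$, and the sublinear functions with maximum $1$ on the unit sphere form a compact set. So there are Lebesgue points $e_1,\dots,e_m$ such that
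\begin{equation}\label{fin}
\text{every nonzero sublinear $\phi$ has }\ \phi(e_i+g(e_i))<\phi(e_i)\ \text{ for some }i .
\end{equation}
Adding points if necessary, we may assume that the $e_i$ positively span $\R^d$. For $u$ in the unit simplex of $\R^m$, let
$$\phi_u(x):=\min\Big\{\sum_jc_ju_j:\ c_j\ge0,\ \sum_jc_je_j=x\Big\},\qquad T_i(u):=\phi_u(e_i+g(e_i)).$$
The function $\phi_u$ is sublinear and nonnegative, and $\phi_u(e_i)\le u_i$. Each $T_i$ is continuous, being a minimum over the finitely many vertices of a fixed polyhedron.

For $\eta>0$, Brouwer's theorem gives $u$ in the simplex and $\kappa>0$ with $T_i(u)+\eta=\kappa u_i$ for all $i$. Suppose that $\kappa\ge1$ along some sequence $\eta\to0$. A limit point $u$ then satisfies $T_i(u)\ge u_i\ge\phi_u(e_i)$ for all $i$. In particular $\phi_u\ne0$, and this contradicts \eqref{fin}. Hence some $u$ has $0\le T_i(u)<u_i$ for all $i$.

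Put $z_i:=e_i/u_i$. Then $0$ is interior to $P$, and $\phi_u$ is the gauge of $P$. So $z_i+g(z_i)/u_i$ is interior to $P$. Since $0<u_i\le1$, the same holds for $z_i+g(z_i)$.

\emph{Step 3: the scheme.} For each interior pair $(p,v)$, let $N$ be the gauge of its polytope. Choose $\beta_{p,v},\delta_{p,v}>0$ such that
\begin{equation}\label{margin}
N(z_i+h_p(z_i)-v)\le1-2\beta_{p,v},\qquad N(h(x)-h_p(x)+v-v')\le\beta_{p,v}
\end{equation}
for all $i$, a.e.\ $x\in B(p,3\delta_{p,v})$ and all $v'\in B(v,3\delta_{p,v})$. Finitely many of the sets $B(p,\delta_{p,v})\times B(v,\delta_{p,v})$ cover the range of $(\gamma,\dot\gamma)$. Let $\beta$ be the least of the corresponding $\beta_{p,v}$. Choose $\Lambda\ge1$ such that $N'\le\Lambda N$ for any two of the corresponding gauges. By uniform continuity, there is $\tau>0$ such that each interval $[k\tau,(k+1)\tau)$ can be assigned one of these pairs, with $\gamma$ and $\dot\gamma$ within $2\delta_{p,v}$ of $p$ and $v$ throughout $[k\tau,(k+2)\tau]$.

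Define $y(n)$ as in the proof of Theorem \ref{converse}, and put $\xi(n):=(y(n)-\gamma(t(n)))/a(n)$. At step $n$, use the data assigned to the interval containing $t(n)$. Suppose that $N(\xi(n))\le\Lambda$, and put
$$\lambda:=\max\{1,\ N(\xi(n))+\beta/4\},\qquad E_i:=\{x:\|x-z_i\|<r,\ \|h_p(x)-h_p(z_i)\|<r\}.$$
The sets $E_i$ have positive measure, and $N(\xi(n)/\lambda)\le1-\beta/(4\Lambda+4)$. So, for a small $r$ independent of $n$, the point $\xi(n)/\lambda$ is a convex combination of the barycenters of the $E_i$. The weights can be chosen to be Borel functions of this point. Draw $e$ from the corresponding mixture of the uniform laws on the $E_i$, and set
$$x(n):=\gamma(t(n))+a(n)\lambda e .$$
The conditional law of $x(n)$ belongs to $\A(y(n))$, and $h_p(x(n))=h_p(e)$.

Let $v_n$ be the mean of $\dot\gamma$ over $[t(n),t(n+1)]$. If $e\in E_i$, then
\begin{align*}
\frac{a(n+1)}{a(n)}\,\xi(n+1)&=\lambda e+h(x(n))-v_n\\
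&=(\lambda-1)z_i+\big(z_i+h_p(z_i)-v\big)+\big(h(x(n))-h_p(x(n))+v-v_n\big)+O(r).
\end{align*}
For large $n$, \eqref{margin} bounds the gauge of this vector a.s.\ by $\lambda-\beta+O(r)$. Taking $r$ small and then $n_0$ large, we get
$$N(\xi(n+1))\le\lambda-\beta/2\le\max\{1,\ N(\xi(n))-\beta/4\},\qquad n\ge n_0 .$$
Increase $n_0$ so that every later interval of length $\tau$ contains more than $4\Lambda/\beta$ steps. If $\xi(n_0)=0$, induction shows that $N(\xi)\le1$ at the end of each interval, and hence that $N(\xi)\le\Lambda$ for the next gauge. The construction therefore continues forever. Both $(x(n)-\gamma(t(n)))/a(n)=\lambda e$ and
$$M(n)=\frac{a(n)}{a(n-1)}\big(\lambda e-\xi(n)\big)$$
stay bounded by a deterministic constant.

Finally, for $n<n_0$ draw $x(n)$ uniformly from $B(y(n),a(n))$. At $n_0$, reset to $\gamma(t(n_0))$ with $q=\eps$. After a failure, return to the uniform draws. The noise in these steps is also bounded, because $y(n_0)$ is.
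\end{proof}

In Example 1, take for instance $a(n)=1/(n+1)$. Bounded noise can then produce convergence to $(0,0,w)$ for every $|w|<\alpha$. No admissible scheme converges with positive probability to a Filippov rest point with $|w|>\alpha$.

\begin{remark}
Theorems \ref{forward} and \ref{measures}(1) apply under the hypotheses of \cite{BS}, and they sharpen both results of that paper. The converses are exact for the class of all admissible schemes, and the noise they construct depends on the state. A particular noise law may select fewer solutions. If the uniform bounds \eqref{mom} are imposed, we have proved a converse only in the setting of Theorem \ref{bounded}, and we do not claim one for arbitrary measurable $h$.
\end{remark}

\end{document}
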